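\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\B}{\bar{\mathbf{B}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\epi}{epi}

\title{Uniform tangent sets via maximal Lipschitz maps \\ and the Lagrange multiplier rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bivas, Ribarska and Valkov \cite{BRV} proved that three notions of uniform tangent set in a Banach space coincide. We give a short proof of their theorem which uses a maximal Lipschitz map of one real variable and no variational principle. We also deduce their abstract Lagrange multiplier rule directly from the theorem.
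\end{abstract}

\section{Introduction}

Krastanov and Ribarska \cite{KR17} introduced uniform tangent sets as a tool for necessary optimality conditions in infinite dimensions. The main theorem of Bivas, Ribarska and Valkov \cite[Theorem 2.3]{BRV} says that the lengths of the steps in the definition do not matter. If each nearby point of the set admits some arbitrarily short steps in the given directions, then it admits steps of all lengths in one fixed interval.

The proof in \cite{BRV} follows Treiman \cite[Lemma 2.1]{Trei83}, who treated a single direction (see also Penot \cite{Pen}), and uses the method of Bishop and Phelps \cite{BP} in the form due to Ekeland \cite{E}. One takes a sequence of nearly longest steps, proves that it converges, locates the limit relative to every term, and shows that no short step can be made from the limit. This work can be delegated to a variational principle, but it then reappears in the proof of that principle.

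In Section 2 we dispense with this construction. To move in the direction $v$ within $S$, we consider $\varepsilon$-Lipschitz partial selections of $s\mapsto S-sv$, defined on \emph{arbitrary} subsets of $[0,t]$. Since nothing is required of the domains, a union of a chain of selections is again a selection, and a maximal one exists without any convergence argument. Its domain is closed, because Lipschitz maps extend by continuity. One step, of any sufficiently small length, then shows that the domain contains $t$.

Section 3 is not needed for the main theorem. It treats the other principal result of \cite{BRV}, the multiplier rule, which is obtained there from a perturbation lemma for epigraphs and Theorem 3.8 of \cite{KR17}. Our proof uses neither of them.

\section{Uniform tangent sets}

Let $X$ be a real Banach space. We write $\B$ for the closed unit ball of the space under consideration and $\co D$ for the convex hull of $D$. In this section $S\subset X$ is closed, $x_0\in S$, and $D\subset X$ is bounded, say $D\subset M\B$ with $M>0$.

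We recall two notions due to Krastanov and Ribarska \cite{KR17}.

\begin{definition}\label{uts}
The set $D$ is a uniform tangent set to $S$ at $x_0$ if every $\varepsilon>0$ admits a $\delta>0$ with the following property: whenever $v\in D$ and $x\in S\cap(x_0+\delta\B)$, the relation
\begin{equation}\label{step}
S\cap\bigl(x+t(v+\varepsilon\B)\bigr)\neq\emptyset
\end{equation}
holds for all $t$ in some interval $[0,\lambda]$, where $\lambda>0$ may depend on $v$ and $x$.
\end{definition}

\begin{definition}\label{suts}
The set $D$ is a sequence uniform tangent set to $S$ at $x_0$ if every $\varepsilon>0$ admits a $\delta>0$ with the following property: whenever $v\in D$ and $x\in S\cap(x_0+\delta\B)$, the relation \eqref{step} holds along some sequence of positive values of $t$ tending to zero.
\end{definition}

We now prove the main theorem of \cite{BRV}. Extending a maximal partial object by one more step is a classical device, familiar from the Hahn--Banach theorem and from the construction of approximate solutions in viability theory (cf.\ \cite{CNV}). The graphs of our maps are chains for an ordering of Bishop--Phelps type \cite{BP}. The closest arguments in the present subject are the transfinite inductions in \cite[Theorem 2.3]{BKR1} and \cite[Lemma 3.4]{ABR}, which concern transversality and also carry a Lipschitz estimate along.

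\begin{thm}\label{main}
Let $S$ be a closed subset of $X$, let $x_0\in S$ and let $D\subset X$ be bounded. Then the three conditions below are equivalent.
\begin{enumerate}[(i)]
\item $D$ is a uniform tangent set to $S$ at $x_0$.
\item $D$ is a sequence uniform tangent set to $S$ at $x_0$.
\item Every $\varepsilon>0$ admits $\delta>0$ and $\lambda>0$ such that \eqref{step} holds for all $v\in D$, $x\in S\cap(x_0+\delta\B)$ and $t\in[0,\lambda]$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (iii)$\Rightarrow$(i)$\Rightarrow$(ii). Assume (ii). Given $\varepsilon>0$, let $2\delta$ be the radius provided by Definition \ref{suts} and put $\lambda:=\delta/(M+\varepsilon)$. Fix $v\in D$, $x\in S\cap(x_0+\delta\B)$ and $t\in[0,\lambda]$. Call a map $g:T\to X$, where $0\in T\subset[0,t]$, \emph{admissible} if
$$g \mbox{ is $\varepsilon$-Lipschitz},\qquad g(0)=x,\qquad g(s)+sv\in S \ \mbox{ for all } s\in T .$$
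The map $0\mapsto x$ is admissible. So is the union of any nonempty chain of admissible maps, as each requirement involves at most two points of the domain. By Zorn's lemma some admissible $g:T\to X$ has no proper admissible extension.

Since $X$ is complete, $g$ extends to an $\varepsilon$-Lipschitz map on $\overline T$, and since $S$ is closed, this extension is admissible. Hence $T$ is closed. Put $\tau:=\max T$ and $y:=g(\tau)+\tau v$. From $\|g(\tau)-x\|\le\varepsilon\tau$ we get
\begin{equation}\label{end}
y\in S\cap\bigl(x+\tau(v+\varepsilon\B)\bigr),
\end{equation}
and in particular $\|y-x_0\|\le\delta+\lambda(M+\varepsilon)=2\delta$.

If $\tau<t$, then (ii) gives $h\in(0,t-\tau]$ and $e\in\varepsilon\B$ with $y+h(v+e)\in S$. Setting $g(\tau+h):=g(\tau)+he$ produces a proper admissible extension, because $g(\tau+h)+(\tau+h)v=y+h(v+e)\in S$ and
$$\|g(\tau+h)-g(s)\|\le\varepsilon h+\varepsilon(\tau-s)\quad\mbox{for all } s\in T .$$
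This is impossible. Thus $\tau=t$, and \eqref{end} proves (iii).
\end{proof}

\begin{rem}
Zorn's lemma can be replaced by dependent choice, in the manner of Br\'ezis and Browder \cite{BB}. Let $\sigma(f)$ denote the supremum of the domain of $f$. Starting from any admissible $g_0$, choose an admissible extension $g_{n+1}$ of $g_n$ which maximizes $\sigma$ up to $2^{-n}$. Let $g$ be the union of the $g_n$, extended to the closure of its domain. An admissible extension $f$ of $g$ extends every $g_n$, so $\sigma(f)\le\sigma(g)+2^{-n}$ for all $n$. Thus $g$ has a closed domain and cannot be extended beyond $\sigma(g)$, which is all that the proof uses.
\end{rem}

For $D=\{v\}$, condition (iii) is the definition of a Clarke tangent vector, so every sequence uniform tangent set lies in the Clarke tangent cone. We shall need one more known consequence (cf.\ \cite[Lemma 2.5]{KR17} and \cite[Corollary 2.4]{BRV}), and we include its proof.

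\begin{corol}\label{convex}
If $D$ is a uniform tangent set to $S$ at $x_0$, then so is $\co(D\cup\{\zero\})$.
\end{corol}

\begin{proof}
Given $\varepsilon>0$, take $\delta$ and $\lambda$ from Theorem \ref{main}(iii). They serve for the vector $\zero$ as well. Let $v=\sum_{i=1}^k\alpha_iv_i$ be a convex combination of elements of $D\cup\{\zero\}$, let $x\in S\cap(x_0+\frac{\delta}{2}\B)$ and let $0\le t\le\min\{\lambda,\frac{\delta}{2(M+\varepsilon)}\}$. Put $y_0:=x$ and choose successively
$$y_i\in S\cap\bigl(y_{i-1}+\alpha_it(v_i+\varepsilon\B)\bigr),\qquad i=1,\dots,k .$$
This is possible because $\|y_{i-1}-x_0\|\le\frac{\delta}{2}+t(M+\varepsilon)\le\delta$. Then $y_k$ belongs to $S\cap(x+t(v+\varepsilon\B))$.
\end{proof}

\section{Lagrange multiplier rule}

Theorem \ref{main} allows the step lengths to be prescribed in advance. We can therefore run the geometric iteration from the open mapping theorems of Banach and Graves \cite{G}. A single step of it appears in \cite[Proposition 3.3]{BKR2}.

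\begin{lem}\label{open}
Let $A$ and $C$ be closed subsets of a Banach space $Z$, with uniform tangent sets $D_A$ and $D_C$ at a point $z_0\in A\cap C$. If $\overline{D_A-D_C}$ is a neighbourhood of $\zero$, then so is $A-C$.
\end{lem}

\begin{proof}
Choose $\varepsilon>0$ and $M>0$ with $6\varepsilon\B\subset\overline{D_A-D_C}$ and $D_A\cup D_C\subset M\B$. Let $\delta$ and $\lambda$ satisfy Theorem \ref{main}(iii) for both sets, and put $t_n:=2^{-n}\min\{\lambda,\frac{\delta}{2(M+\varepsilon)}\}$ for $n\ge0$. Fix $z\in 6\varepsilon t_0\B$. Starting from $a_0=c_0=z_0$, we construct $a_n\in A$ and $c_n\in C$ with
$$\|z-(a_n-c_n)\|\le 6\varepsilon t_n .$$
Given $a_n$ and $c_n$, pick $u\in D_A$ and $w\in D_C$ with $\|z-(a_n-c_n)-t_n(u-w)\|\le\varepsilon t_n$, and then pick
$$a_{n+1}\in A\cap\bigl(a_n+t_n(u+\varepsilon\B)\bigr),\qquad c_{n+1}\in C\cap\bigl(c_n+t_n(w+\varepsilon\B)\bigr).$$
These points exist because the earlier steps keep $a_n$ and $c_n$ within distance $(M+\varepsilon)\sum_{k<n}t_k\le\delta$ of $z_0$. The new error is at most $3\varepsilon t_n=6\varepsilon t_{n+1}$, as required. Both sequences have summable increments, so they converge to some $a\in A$ and $c\in C$, and $z=a-c$.
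\end{proof}

The qualification condition in the multiplier rule uses the following notion (cf.\ \cite{KRTs,KR17}).

\begin{definition}
A subset of a Banach space is quasisolid if its closed convex hull has an interior point relative to its closed affine hull.
\end{definition}

The next statement is Theorem 3.4 of \cite{BRV}. The two cases in the separation argument below occur also in \cite[Proposition 3.14]{BKR2}.

\begin{thm}\label{lagrange}
Let $\varphi:X\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, let $S\subset X$ be closed, and let $\bar x\in S$ minimize $\varphi$ on $S$. Let $D_S$ be a uniform tangent set to $S$ at $\bar x$ and let $D_{\tilde R}$ be a uniform tangent set to $\tilde R:=\epi\varphi$ at $(\bar x,\varphi(\bar x))\in X\times\R$. Put $D_{\tilde S}:=D_S\times[-1,0]$ and suppose that $D_{\tilde S}-D_{\tilde R}$ is quasisolid. Then some $(\xi,\eta)\in X^*\times\R$ satisfies
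\begin{enumerate}[(i)]
\item $(\xi,\eta)\neq(\zero,0)$;
\item $\eta\in\{0,1\}$;
\item $\langle\xi,v\rangle\le0$ for all $v\in D_S$;
\item $\langle\xi,w\rangle+\eta s\ge0$ for all $(w,s)\in D_{\tilde R}$.
\end{enumerate}
\end{thm}

\begin{proof}
Give $Z:=X\times\R$ the maximum norm, and put $z_0:=(\bar x,\varphi(\bar x))$, $\tilde S:=S\times(-\infty,\varphi(\bar x)]$ and
$$E_1:=\co(D_S\cup\{\zero\})\times[-1,0],\quad E_2:=\co(D_{\tilde R}\cup\{\zero\}),\quad K:=\overline{E_1-E_2}.$$
By Corollary \ref{convex}, $E_2$ is a uniform tangent set to the closed set $\tilde R$ at $z_0$. Likewise $E_1$ is a uniform tangent set to $\tilde S$ at $z_0$, since lowering the last coordinate does not lead out of $\tilde S$. The closed convex set $K$ contains $E_1$, $-E_2$ and $P:=\overline{\co}\,(D_{\tilde S}-D_{\tilde R})$.

No point $(\zero,r)$ with $r>0$ lies in $\tilde S-\tilde R$, for this would give $x\in S$ with $\varphi(x)\le\varphi(\bar x)-r$. By Lemma \ref{open}, the origin is not an interior point of $K$.

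We claim that some nonzero $(\xi,\eta)\in Z^*$ is nonpositive on $K$. A quasisolid set is nonempty, so we can fix $a\in D_{\tilde S}$ and $c\in D_{\tilde R}$ and write the closed affine hull of $P$ as $a-c+Y$, with $Y$ a closed subspace. Then $D_{\tilde S}\subset a+Y$ and $D_{\tilde R}\subset c+Y$, and the first inclusion gives $(\zero,1)\in Y$. Hence $K$ lies in the closed subspace $W:=Y+\R a+\R c$. If $W\neq Z$, take a nonzero functional vanishing on $W$. If $W=Z$, the map $(y,\alpha,\beta)\mapsto y+\alpha a-\beta c$ from $Y\times\R^2$ onto $Z$ is open. As $P$ has an interior point relative to $a-c+Y$, the set
$$P+[0,1]a-[0,1]c\ \subset\ K+K+K=3K$$
has an interior point in $Z$. So the interior of $K$ is nonempty, and separating it from the origin proves the claim.

Evaluating $(\xi,\eta)$ on $D_S\times\{0\}\subset K$ and on $-D_{\tilde R}\subset K$ gives (iii) and (iv). Evaluating it at $(\zero,-1)\in K$ gives $\eta\ge0$, and if $\eta>0$ we divide the pair by $\eta$.
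\end{proof}

\end{document}
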